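\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,fullpage}

\newtheorem{prop}{Proposition}
\newtheorem{Lemma}{Lemma}
\numberwithin{equation}{section}
\newcommand{\cy}{\check{y}}
\newcommand{\cx}{\check{x}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{An exact Sunter procedure:\\ fixed-size unequal probability sampling without look-ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider fixed-size unequal probability sampling when each unit of a list must be accepted or rejected before the next one is read. Sunter's procedure works in this way but cannot respect arbitrary inclusion probabilities, and the Hanurav-Vijayan correction can make the Horvitz-Thompson estimator inconsistent. We prove that a procedure of this kind which is exact for all inclusion probabilities, and knows in advance only the population and sample sizes, admits no uniformly consistent variance estimator. We then propose a procedure which needs only the number $d=\sum_k\pi_k(1-\pi_k)$. It is exact for any probabilities in any order, and its variance never exceeds $13/4$ times H\'ajek's approximation. Under a Lindeberg condition, the studentized Horvitz-Thompson estimator is asymptotically normal. If the probabilities are bounded away from $1$, the entropy is within an additive constant of the maximum. The procedure extends to approximate balancing on a fixed number of bounded variables whose weighted moments of orders one and two are known.
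\end{abstract}

\section{Introduction}

The selection-rejection method (Fan et al., 1962) draws a simple random sample by reading a list once and taking a final decision on each unit as it is read. Sunter (1977, 1986) extended it to unequal probabilities, but his procedure is exact only for special vectors of probabilities. Chauvet (2021) showed that the Hanurav-Vijayan method (Vijayan, 1968), used by default in \texttt{SAS} for unequal probability sampling, is Sunter's procedure run after sorting the list and randomly modifying the probabilities. He also showed that this modification can make the Horvitz-Thompson estimator inconsistent. One is left with the question of whether Sunter's procedure can be made exact without losing either its sequential nature or valid inference.

The available methods give up one or the other. Maximum entropy sampling has a complete asymptotic theory (H\'ajek, 1964), but its sequential implementation uses the probabilities of all the units to come (Chen et al., 1994; Till\'e, 2006). So does the generalized Sunter method of Deville and Till\'e (1998). Reservoir methods revoke earlier selections (Chao, 1982), and window methods read ahead (Panahbehagh et al., 2021a; Jauslin et al., 2022). Systematic sampling and the method of Chromy (1979) are exact and decide immediately; see also Panahbehagh et al. (2021b) and Naor et al. (2025). But they stratify the list so finely that the variance cannot in general be estimated (Chauvet, 2020). We show that this is unavoidable with the information used by Sunter, and that one other population total removes the difficulty. To our knowledge, the resulting procedure is the first exact fixed-size procedure without look-ahead for which H\'ajek's variance formula and the associated confidence intervals are proved valid for every order of the list.

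Section \ref{sec:not} gives the notation and assumptions. Section \ref{sec:imp} contains the impossibility result. The new procedure is described in Section \ref{sec:alg}, in a form which also allows approximate balancing on bounded auxiliary variables. In Section \ref{sec:ht} we bound the variance for every population, and we obtain asymptotic normality and consistent variance estimation under a Lindeberg condition. In Section \ref{sec:ent} we prove that the loss of entropy is bounded if the probabilities stay away from $1$, and that knowing bounds on the probabilities would not be enough for this. Section \ref{sec:con} concludes.

\section{Notation} \label{sec:not}

The units of $U=\{1,\ldots,N\}$ are listed in an arbitrary order. The prescribed inclusion probabilities satisfy $0<\pi_k<1$, and $n=\sum_{k\in U}\pi_k$ is an integer. Let $S$ be the sample and $I_k$ the indicator of $k\in S$. We write
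\[
\pi_t^+=\sum_{k\le t}\pi_k,\qquad n_t=\sum_{k\le t}I_k,\qquad v_k=\pi_k(1-\pi_k),\qquad d_t=\sum_{k>t}v_k,\qquad d=d_0 .
\]
The total $t_y=\sum_{k\in U}y_k$ is estimated by the Horvitz-Thompson (HT) estimator $\hat t_{y\pi}=\sum_{k\in S}\cy_k$, where $\cy_k=y_k/\pi_k$.

Each unit may carry a vector $x_k\in\mathbb R^q$ of balancing variables, for which we want $\hat t_{x\pi}$ to be close to $t_x$. Throughout, these are scaled in advance so that $\cx_k=x_k/\pi_k$ has Euclidean norm $\|\cx_k\|\le1$. We put $a_k=(1,\cx_k^\top)^\top$. A vector $b\in\mathbb R^{1+q}$ is split as $(b^0,b^x)$, and $|b|_*=|b^0|+\|b^x\|$, so that $|a_k^\top b|\le|b|_*$. A parameter $\tau>0$ sets the tolerated imbalance. The main case is $q=0$, with no balancing variables. Then $a_k=1$, there is no parameter $\tau$, and we read $1/\tau=0$ and $\tau^q=1$.

A procedure is \emph{exact} if $E(I_k)=\pi_k$ for all $k$ and $n_N=n$ almost surely. It is \emph{real-time given} some summary of the population if, for each $t$, the law of $(I_1,\ldots,I_t)$ depends only on this summary and on $(\pi_k,x_k)_{k\le t}$.

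We use the two variance approximations
\begin{equation} \label{eq:sig}
\sigma_H^2=\min_{c\in\mathbb R}\sum_{k\in U}v_k(\cy_k-c)^2,\qquad
\sigma^2=\min_{b}\Big\{\sum_{k\in U}v_k(\cy_k-a_k^\top b)^2+\tau\|b^x\|^2\Big\}.
\end{equation}
The first is that of H\'ajek (1964). The second is the residual variance of Deville and Till\'e (2005), with a ridge penalty. We have $\sigma^2\le\sigma_H^2$, with equality if $q=0$. Let $\beta$ be the minimizer in $\sigma^2$, and $e_k=\cy_k-a_k^\top\beta$. The letter $C$ denotes constants which depend on $q$ only.

Some of the results use the following assumptions:
\begin{itemize}
\item[VA1:] We have $\sigma>0$, and $\ell(\varepsilon)=\sigma^{-2}\sum_{k\in U}v_ke_k^2\,\ind(|e_k|>\varepsilon\sigma)\to0$ for every $\varepsilon>0$.
\item[SD1:] The number $q$ is fixed, $d\to\infty$, and $\tau\to\infty$ if $q\ge1$.
\item[SD2:] Either $q=0$, or $\tau\ge192(q+1)^2\ln(2+d)$.
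\end{itemize}
Limits are taken along a sequence of populations. For $q=0$, (VA1) is the Lindeberg condition used by H\'ajek (1964) for maximum entropy sampling. It then implies (SD1), because $1\le\varepsilon^2d+\ell(\varepsilon)$. Assumption (SD2) only restricts a tuning parameter. Nothing is assumed on the order of the list, the sampling fraction, or the spacings between the inclusion probabilities.

\section{Real-time procedures based on the sample size} \label{sec:imp}

Sunter's rule selects unit $t$ with probability
\begin{equation} \label{eq:sun}
\frac{(n-n_{t-1})\pi_t}{n-\pi_{t-1}^+}=\pi_t+\frac{\pi_t}{n-\pi_{t-1}^+}\,(\pi_{t-1}^+-n_{t-1}).
\end{equation}
It is real-time given $n$, and it fails when this quantity exceeds $1$. We first show that no correction based on the same information is satisfactory.

\begin{prop} \label{p:imp}
Let $q=0$. Consider a procedure which is real-time given $(N,n)$ and exact for every vector of inclusion probabilities.
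\begin{itemize}
\item[(i)] For every such vector and every $t$, we have $n_t\in\{\lfloor\pi_t^+\rfloor,\lceil\pi_t^+\rceil\}$ almost surely.
\item[(ii)] Let $N=2n$ and $\pi_k=1/2$ for all $k$. For any function $\hat V$ of $S$ and $(y_k)_{k\in S}$, there is some $y\in\{-1,1\}^N$ such that
\[
Pr\{|\hat V-V(\hat t_{y\pi})|\ge N/2\}\ge1/24 .
\]
\end{itemize}
\end{prop}

The proof is in Appendix \ref{a:imp}. By (i), the fine stratification of Chromy's method is shared by all its competitors. In the setting of (ii), one unit is drawn from each consecutive pair. The entropy is then at most $n\ln2$, about half that of simple random sampling, and the error in estimating the variance is of the same order as the variance under simple random sampling. Meligrana (2026) remarks that the total weight is not enough information for sequential weighted sampling without replacement. Proposition \ref{p:imp} is a precise statement of this kind for prescribed inclusion probabilities.

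\section{Sunter-Chromy procedure} \label{sec:alg}

Under any exact design, $E|n_t-\pi_t^+|\le\sum_{k>t}E|I_k-\pi_k|=2d_t$. Thus $d_t$ limits the deviation that the rest of the list can absorb, and this is the quantity that the procedure should know. We replace (\ref{eq:sun}) by
\begin{equation} \label{eq:new}
p_t=\pi_t+\frac{v_t}{d_{t-1}}\,(\pi_{t-1}^+-n_{t-1}).
\end{equation}
With equal probabilities, both rules reduce to the selection-rejection method.

Rule (\ref{eq:new}) could also leave $[0,1]$, but it can be stopped safely. Let $\lambda_t=(n_t-\pi_t^+)/d_t$. As long as $|\lambda_t|\le1$, the numbers $\pi_k-v_k\lambda_t$, $k>t$, are probabilities and add up to $n-n_t$, whatever the unread units may be. We can therefore freeze $\lambda_t$ just before it might leave $[-1,1]$, and apply Chromy's method to these numbers. Algorithm \ref{alg} gives the version with balancing variables. It uses the matrices
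\[
H_t=\sum_{k>t}v_ka_ka_k^\top+\mathrm{diag}(0,\tau,\ldots,\tau),
\]
which are positive definite for $t<N$. For $q=0$ we have $H_t=d_t$, and Phase 1 is rule (\ref{eq:new}).

\begin{algorithm}[ht]
\caption{Sunter-Chromy procedure} \label{alg}
Phase 1: Start from $H_0$, whose first entry is $d$, and from $\lambda_0=0\in\mathbb R^{1+q}$. For $t=1,2,\ldots$:
\begin{itemize}
\item Read unit $t$. Compute $d_t=d_{t-1}-v_t$ and $H_t=H_{t-1}-v_ta_ta_t^\top$.
\item If $d_t=0$, or if $|\lambda_{t-1}|_*+|H_t^{-1}a_t|_*>1$, put $T=t-1$ and go to Phase 2.
\item Otherwise, take $I_t=1$ with probability $p_t=\pi_t-v_ta_t^\top\lambda_{t-1}$, and put
\[
\lambda_t=\lambda_{t-1}+H_t^{-1}a_t\,(I_t-p_t).
\]
\end{itemize}
Phase 2: Start from $F=0$ and $\kappa=0$. For $k=T+1,\ldots,N$, put $p_k=\pi_k-v_ka_k^\top\lambda_T$ and apply one of two cases:
\begin{itemize}
\item Case 1: $F+p_k<1$. Take $I_k=1$ with probability $p_k/(1-F)$ if $\kappa=0$, and take $I_k=0$ if $\kappa=1$. Replace $(F,\kappa)$ by $(F+p_k,\kappa+I_k)$.
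\item Case 2: $F+p_k\ge1$. Take $I_k=1$ if $\kappa=0$, and take $I_k=1$ with probability $(F+p_k-1)/F$ if $\kappa=1$. Replace $(F,\kappa)$ by $(F+p_k-1,\kappa+I_k-1)$.
\end{itemize}
\end{algorithm}

\begin{prop} \label{p:exact}
Algorithm \ref{alg} is well defined and exact for all inclusion probabilities, all orders of the list and all $\tau>0$. It is real-time given $H_0$, that is, given $d$ alone if $q=0$.
\end{prop}

The proof is in Appendix \ref{a:exact}. With rank-one updates of $H_t^{-1}$, the memory and the number of operations per unit are $O\{(q+1)^2\}$. For probabilities proportional to a size variable, $d=n-\sum_k\pi_k^2$ is obtained by accumulating the squared sizes along with their total.

Several ingredients come from earlier work. Phase 2 is the method of Chromy (1979). Phase 1 is a splitting method (Deville and Till\'e, 1998), and it belongs to the family of linear updating rules of Bondesson and Thorburn (2008); see also Qaqish (2003). In that family the admissible weights depend in general on the units to come, which our stopping rule avoids. Rules driven by the current covariate imbalance are used by Atkinson (1982) and Alweiss et al. (2021), without a fixed size. Ridge-type directions and variance bounds appear in the Gram-Schmidt walk design of Harshaw et al. (2024), which needs the whole population.

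Away from the end of the list, the second-order inclusion probabilities $\pi_{kl}$ follow the approximation that H\'ajek (1964) obtained for maximum entropy sampling.

\begin{prop} \label{p:joint}
Let $q=0$. For $k<l$ with $d_k\ge1$,
\[
\left|\frac{\pi_{kl}}{\pi_k\pi_l}-1+\frac{(1-\pi_k)(1-\pi_l)}{d}\right|\le C\left(\frac1{d\,d_k}+e^{-d_k/24}\right).
\]
\end{prop}

The proof is in Appendix \ref{a:joint}. In particular, $\pi_{kl}$ can vanish only if $d_k$ is below an absolute constant. No procedure which is always exact and is real-time given $(N,n,d)$ can exclude zeros altogether. Indeed, take $N=5$, $n=2$, $\pi_1=\pi_2=1/4$ and $\pi_3^2+\pi_4^2+\pi_5^2=9/8$. These values allow $(\pi_3,\pi_4,\pi_5)$ to approach $(1,1/4,1/4)$, and $\pi_{12}\le1-\pi_3$ then forces $\pi_{12}=0$.

\section{Horvitz-Thompson estimator} \label{sec:ht}

We begin with bounds which hold in every finite population.

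\begin{prop} \label{p:var}
Under Algorithm \ref{alg}, for every variable of interest,
\begin{equation} \label{eq:var1}
V(\hat t_{y\pi})\le\frac{13}{4}\,\sigma_H^2 .
\end{equation}
If (SD2) holds, we also have $V(\hat t_{y\pi})\le C\sigma^2$, and $E\|\hat t_{x\pi}-t_x\|^2\le C\tau$ when $q\ge1$.
\end{prop}

The proof is in Appendix \ref{a:var}. If $N^{-1}\sum_ky_k^2\le C_1$ and $\pi_k\ge c_1n/N$ for all $k$, then (\ref{eq:var1}) gives $V(N^{-1}\hat t_{y\pi})\le13C_1/(4c_1n)$. The HT-estimator is thus $\sqrt n$-consistent under the standard conditions, which are insufficient for the Hanurav-Vijayan method. With the smallest $\tau$ allowed by (SD2), the mean squared imbalance is $O(\ln d)$ as $d\to\infty$. Without balancing it can be of order $d$.

To estimate the variance, we use the sample version of (\ref{eq:sig}),
\[
\hat\sigma^2=\min_b\Big\{\sum_{k\in S}(1-\pi_k)(\cy_k-a_k^\top b)^2+\tau\|b^x\|^2\Big\}.
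\]
It requires neither second-order inclusion probabilities nor the positions of the units in the list. For $q=0$ it is the usual H\'ajek variance estimator, up to the factor $n/(n-1)$.

\begin{prop} \label{p:clt}
Suppose that (VA1) and (SD1) hold. Under Algorithm \ref{alg}, $\hat\sigma^2/\sigma^2\to1$ in probability and
\[
\frac{\hat t_{y\pi}-t_y}{\hat\sigma}\ \longrightarrow\ \mathcal N(0,1)\quad\text{in distribution.}
\]
If (SD2) also holds, then $V(\hat t_{y\pi})/\sigma^2\to1$.
\end{prop}

The proof is in Appendix \ref{a:clt}. For $q=0$, the only assumption is (VA1), and the confidence intervals used for maximum entropy sampling remain asymptotically exact. In the setting of Proposition \ref{p:imp}(ii), we now have $N^{-1}\{\hat\sigma^2-V(\hat t_{y\pi})\}\to0$ in probability, uniformly in $y\in\{-1,1\}^N$. Indeed, (VA1) holds along subsequences where $\sigma\to\infty$, while $V(\hat t_{y\pi})$ and $E(\hat\sigma^2)\le\sigma^2$ are bounded along subsequences where $\sigma$ is bounded.

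For $q\ge1$, the penalty accounts for the residual imbalance. This component can dominate when $y$ is well explained by $x$, and the usual residual variance estimators then miss it (Jauslin et al., 2022).

\section{Entropy} \label{sec:ent}

Let $\cE(P)=-\sum_sP(s)\ln P(s)$ be the entropy of a design $P$. Let $P_{SC}$ be the design of Algorithm \ref{alg}, and $\pi_{\max}=\max_k\pi_k$.

\begin{prop} \label{p:ent}
Suppose that (SD2) holds. Let $P$ be any design of size $n$ with the same inclusion probabilities, real-time or not. Then
\[
\cE(P)-\cE(P_{SC})\le\frac{E_P\|\hat t_{x\pi}-t_x\|^2}{2\tau}+C\left(1+\ln\frac1{1-\pi_{\max}}\right),
\]
where the first term on the right is absent if $q=0$.
\end{prop}

The proof is in Appendix \ref{a:ent}. Suppose that $\pi_{\max}$ stays away from $1$. Among designs with mean squared imbalance $O(\tau)$, access to the whole list then improves the entropy by a bounded amount only, whatever the population size.

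For $q=0$, let $P^*$ be the maximum entropy design with the same inclusion probabilities. On samples of size $n$, $\ln P^*$ is an affine function of the indicators (Chen et al., 1994). Hence $\cE(P^*)-\cE(P_{SC})$ is the Kullback-Leibler divergence of $P_{SC}$ from $P^*$, and for every event $A$,
\[
P_{SC}(A)\,\ln\{1/P^*(A)\}\le\cE(P^*)-\cE(P_{SC})+\ln2 .
\]
If $\pi_{\max}$ stays away from $1$, any statistic which tends to zero in probability under $P^*$ therefore does so under $P_{SC}$. Proposition \ref{p:clt} does not follow in this way, since the transfer of normality in Berger (1998) needs a vanishing divergence.

Proposition \ref{p:imp} uses the possibility that the unread probabilities are close to $0$ or $1$. The next result shows that ruling this out does not replace the knowledge of $d$.

\begin{prop} \label{p:log}
Let $q=0$. There is a constant $c>0$ such that the following holds for infinitely many $N$. If a procedure is real-time given $(N,n)$, and exact whenever all the $\pi_k$ lie in $[1/4,3/4]$, then for some such probabilities its design $P$ satisfies $\cE(P^*)-\cE(P)\ge c\ln N$.
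\end{prop}

The proof is in Appendix \ref{a:log}.

\section{Conclusion} \label{sec:con}

Whether Sunter's procedure can be repaired depends on what is known before the list is read. With the population and sample sizes only, exactness rules out uniformly consistent variance estimation. With $d=\sum_k\pi_k(1-\pi_k)$, a procedure with constant memory is exact for all inclusion probabilities. Under the Lindeberg condition, it has the same asymptotic variance and confidence intervals as maximum entropy sampling. It is therefore a natural replacement for the Hanurav-Vijayan method.

Some limitations remain. A few second-order inclusion probabilities may vanish at the end of the list, so we obtain a consistent variance estimator and not an unbiased one. Our bound on the imbalance grows logarithmically with $d$, whereas that of the cube method (Deville and Till\'e, 2004), which is not real-time, does not grow. Finally, the constant in (SD2) has not been optimized, and we have not studied the choice of $\tau$ in moderate samples.

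\appendix

\section{Proof of Proposition \ref{p:imp}} \label{a:imp}

(i) The case $t=N$ is clear. Fix $t<N$ and $\pi_1,\ldots,\pi_t$, and let $r=n-\pi_t^+$. The law of $n_t$ is the same for all continuations in $(0,1)^{N-t}$ with sum $r$. Let the continuation tend to a vector with $\lfloor r\rfloor$ entries equal to $1$, one entry equal to $r-\lfloor r\rfloor$, and zeros elsewhere. By exactness, the number $n-n_t$ of units selected after $t$ belongs to $\{\lfloor r\rfloor,\lceil r\rceil\}$ with probability tending to $1$. This probability does not depend on the continuation, so it equals $1$.

(ii) By (i), $s_i=I_{2i-1}-I_{2i}\in\{-1,1\}$ for $i=1,\ldots,n$. Let $\epsilon_1,\ldots,\epsilon_n$ be independent uniform signs, independent of $S$. Consider the two random populations
\[
\text{(A)}\quad y_{2i-1}=y_{2i}=\epsilon_i,\qquad\qquad\text{(B)}\quad y_{2i-1}=-y_{2i}=\epsilon_i .
\]
In both cases the observed values are independent uniform signs, independent of $S$. Hence $\gamma=Pr(\hat V\ge n)$ is the same in both.

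Under (A) the design variance is $0$. Under (B) it is $V_\epsilon=4E\{(\sum_i\epsilon_is_i)^2\mid\epsilon\}$. We have $E(V_\epsilon)=4n$, and $E(V_\epsilon^2)\le48n^2$ by Jensen's inequality. The Paley-Zygmund inequality gives $Pr(V_\epsilon\ge2n)\ge1/12$. So the error of $\hat V$ is at least $n$ with probability at least $\gamma$ under (A), and at least $1/12-\gamma$ under (B). One of these numbers is at least $1/24$, and the bound then holds for some value of $\epsilon$.

\section{Proof of Proposition \ref{p:exact}} \label{a:exact}

We generate the sample from independent uniform variables $\xi_1,\ldots,\xi_N$, selecting unit $t$ when $\xi_t$ is below the probability given by Algorithm \ref{alg}. Let $\cF_t=\sigma(\xi_1,\ldots,\xi_t)$. The event $\{T\ge t\}$ belongs to $\cF_{t-1}$, so $T$ is a stopping time, and $T<N$. We put $\lambda_t=\lambda_T$ for $t>T$. Then $p_k=\pi_k-v_ka_k^\top\lambda_{k-1}$ in both phases.

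The test in Phase 1 ensures, by induction, that $|\lambda_t|_*\le1$. Hence $|p_k-\pi_k|\le v_k$, and
\begin{equation} \label{eq:range}
\pi_k^2\le p_k\le1-(1-\pi_k)^2 .
\end{equation}
Phase 1 is therefore well defined, and $(\lambda_t)$ is a martingale with mean $0$. The function $p(1-p)$ is concave and $1$-Lipschitz on $[0,1]$, so
\begin{equation} \label{eq:pq}
E(p_k)=\pi_k,\qquad E\{p_k(1-p_k)\}\le v_k,\qquad p_k(1-p_k)\le2v_k .
\end{equation}

For $0\le t<N$, let $\beta_t$ and $\sigma_t^2$ be the minimizer and the minimum of
\[
Q_t(b)=\sum_{k>t}v_k(\cy_k-a_k^\top b)^2+\tau\|b^x\|^2 .
\]
Thus $\beta_0=\beta$, $\sigma_0=\sigma$, $H_t\beta_t=\sum_{k>t}v_k\cy_ka_k$, and
\begin{equation} \label{eq:Q}
Q_t(b)=\sigma_t^2+(b-\beta_t)^\top H_t(b-\beta_t).
\end{equation}
For $1\le t<N$, let $h_t=a_t^\top H_t^{-1}a_t$ and $\rho_t=\cy_t-a_t^\top\beta_t$. The $\rho_t$ are recursive residuals (Brown et al., 1975), computed from the end of the list. Since $h_t\le|H_t^{-1}a_t|_*$, the event $\{T\ge t\}$ is empty unless $h_t\le1$.

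\subsection*{Preliminary results}

The first lemma collects known properties of Chromy's method (Chromy, 1979; Srinivasan, 2001; Chauvet, 2020). We include a short proof.

\begin{Lemma} \label{l:chr}
Apply Phase 2 to fixed numbers $p_k\in(0,1)$ with an integer sum. The sample has size $\sum_kp_k$ and inclusion probabilities $p_k$. For any set $A$ of units and any real numbers $u_k$ and $c$,
\[
Pr(I_k=1\text{ for all }k\in A)\le\prod_{k\in A}p_k,\qquad V\Big(\sum_ku_kI_k\Big)\le2\sum_kp_k(1-p_k)(u_k-c)^2 .
\]
\end{Lemma}

\begin{proof}
Let $(F_k,\kappa_k)$ be the state after unit $k$. Then $F_k$ is the fractional part of the cumulated probabilities, and $\kappa_k$ is the number of selected units minus their integer part. Checking the two cases shows by induction that $\kappa_k\in\{0,1\}$, $Pr(\kappa_k=1)=F_k$ and $E(I_k)=p_k$. At the end $F=0$, so $\kappa=0$ and the size is fixed.

Let $B_k$ be the event that all the units of $A$ up to $k$ are selected. We may assume that these events have positive probability. We claim that $\gamma_k=Pr(\kappa_k=1\mid B_k)\ge F_k$. Suppose this holds for $k-1$. If $k\notin A$, it holds for $k$ because $Pr(\kappa_k=1\mid\kappa_{k-1})$ is non-decreasing in $\kappa_{k-1}$. If $k\in A$, then $\gamma_k=1$ in Case 1. In Case 2, with $\alpha=F_k/F_{k-1}$,
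\[
\gamma_k=\frac{\alpha\gamma_{k-1}}{\alpha\gamma_{k-1}+1-\gamma_{k-1}}\ge\frac{\alpha F_{k-1}}{\alpha F_{k-1}+1-F_{k-1}}=\frac{F_k}{p_k}\ge F_k .
\]
This proves the claim. The selection probability is non-increasing in $\kappa_{k-1}$, so $Pr(I_k=1\mid B_{k-1})\le p_k$, which gives the first inequality.

In particular $w_{kl}=-Cov(I_k,I_l)\ge0$ for $k\ne l$. Since the size is fixed, the variance equals $\sum_{k<l}w_{kl}(u_k-u_l)^2$, and $\sum_{l\ne k}w_{kl}=p_k(1-p_k)$. It remains to use $(u_k-u_l)^2\le2(u_k-c)^2+2(u_l-c)^2$.
\end{proof}

\begin{Lemma} \label{l:dec}
For $t\le T$,
\begin{equation} \label{eq:W}
\sum_{k\le t}\cy_k(I_k-\pi_k)-\sum_{k>t}v_k\cy_ka_k^\top\lambda_t=\sum_{k\le t}\rho_k(I_k-p_k).
\end{equation}
For $1\le t<N$,
\begin{equation} \label{eq:rec}
v_t\rho_t^2=(1+v_th_t)(\sigma_{t-1}^2-\sigma_t^2).
\end{equation}
\end{Lemma}

\begin{proof}
Both sides of (\ref{eq:W}) vanish at $t=0$. The increment of the left side at step $t$ is
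\[
\cy_t(I_t-\pi_t+v_ta_t^\top\lambda_{t-1})-\beta_t^\top H_t(\lambda_t-\lambda_{t-1})=(\cy_t-a_t^\top\beta_t)(I_t-p_t).
\]
By (\ref{eq:Q}), $Q_{t-1}(\beta_t+u)=\sigma_t^2+u^\top H_tu+v_t(\rho_t-a_t^\top u)^2$. The minimum over $u$ is $\sigma_t^2+v_t\rho_t^2/(1+v_th_t)$, which is (\ref{eq:rec}).
\end{proof}

\subsection*{Proof of Proposition \ref{p:exact}}

Take $\cy_k=1$ for all $k$. Then $\beta_t=(1,0,\ldots,0)^\top$ and $\rho_t=0$. Equation (\ref{eq:W}) at $t=T$ gives $\sum_{k>T}p_k=n-n_T$. By (\ref{eq:range}), Lemma \ref{l:chr} applies conditionally on $\cF_T$, so the final size is $n$. Conditioning on $\cF_{k-1}$ when $T\ge k$, and on $\cF_T$ when $T<k$, we get $E(I_k)=E(p_k)=\pi_k$. The decision on unit $t$ uses only $H_0$, the first $t$ units and the earlier decisions, so the procedure is real-time. For $q=0$, the same use of (\ref{eq:W}) gives $\lambda_t=(n_t-\pi_t^+)/d_t$ for $t\le T$, and hence (\ref{eq:new}).

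\section{Proof of Proposition \ref{p:joint}} \label{a:joint}

\subsection*{Preliminary result}

For $t<N$ let $\eta_t=1/d_t+4/\tau$, which increases with $t$. The following lemma holds for every $q$.

\begin{Lemma} \label{l:lam}
Let $t<N$. Let $w\neq0$ satisfy $|w^0|\le1$ and $\|w^x\|\le1$, and put $\omega=w^\top H_t^{-1}w$.
\begin{itemize}
\item[(a)] We have $|b|_*^2\le\eta_t\,b^\top H_tb$ for all $b$, and $\omega\le|H_t^{-1}w|_*\le\eta_t$.
\item[(b)] We have $E(w^\top\lambda_t)^2\le(1+\eta_t/4)\,\omega$ and $E|w^\top\lambda_t|^3\le C\omega^{3/2}$.
\item[(c)] We have $Pr(T<t)\le2(q+1)\exp[-1/\{24(q+1)^2\eta_t\}]$.
\item[(d)] Under (SD2), $\sum_{k\in U}v_kPr(T<k)\le C$.
\end{itemize}
\end{Lemma}

\begin{proof}
(a) Let $\bar x=d_t^{-1}\sum_{k>t}v_k\cx_k$, so that $\|\bar x\|\le1$. We have
\[
b^\top H_tb\ge d_t(b^0+\bar x^\top b^x)^2+\tau\|b^x\|^2,\qquad|b|_*\le|b^0+\bar x^\top b^x|+2\|b^x\| .
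\]
The Cauchy-Schwarz inequality gives the first claim. Taking $b=H_t^{-1}w$ yields $\omega\le|b|_*\le(\eta_t\omega)^{1/2}$, and the second claim follows.

(b) By the Sherman-Morrison formula,
\begin{equation} \label{eq:sm}
v_s(w^\top H_s^{-1}a_s)^2=(1+v_sh_s)\,w^\top(H_s^{-1}-H_{s-1}^{-1})w .
\end{equation}
For $s\le t$ we have $v_sh_s\le\eta_t/4$. By (\ref{eq:pq}), the variance of the $s$-th increment of $w^\top\lambda$ is at most (\ref{eq:sm}). Summing over $s\le t$ gives the first bound.

We now use the inequality of Freedman (1975). If a martingale starting from $0$ has increments bounded by $B$ in absolute value, and conditional variances adding up to at most $W$, then its absolute value is at least $z$ with probability at most $2\exp\{-z^2/(2W+2Bz/3)\}$. The increments of $w^\top\lambda$ vanish unless $h_s\le1$, and $w^\top H_s^{-1}w\le\omega$ for $s\le t$. By the Cauchy-Schwarz inequality we may take $B^2=\omega\min(1,\eta_t)$. By (\ref{eq:pq}) and (\ref{eq:sm}) we may take $W=5\omega/2$. Therefore
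\begin{equation} \label{eq:fre}
Pr(|w^\top\lambda_t|\ge z\sqrt\omega)\le2\exp\left\{-\frac{z^2}{5+z\min(1,\sqrt{\eta_t})}\right\}.
\end{equation}
Integrating in $z$ gives the second bound.

(c) The bound exceeds $1$ if $\eta_t>1/2$. If $\eta_t\le1/2$ and $T<t$, the stopping rule at step $T+1$ and (a) give $|\lambda_t|_*=|\lambda_T|_*>1/2$. Some coordinate of $\lambda_t$ then exceeds $\alpha=1/\{2(q+1)\}$ in absolute value. Apply (\ref{eq:fre}) to each coordinate vector $w$, with $z=\alpha/\sqrt{\eta_t}$. Since $\omega\le\eta_t$, each of these $q+1$ events has probability at most $2\exp\{-\alpha^2/(6\eta_t)\}$.

(d) We have $1/\eta_k\ge\min(d_k/2,\tau/8)$. By (c) and (SD2),
\[
Pr(T<k)\le2(q+1)\left[\exp\left\{-\frac{d_k}{48(q+1)^2}\right\}+\frac1{2+d}\right],
\]
and this also holds for $k=N$. Since $v_k=d_{k-1}-d_k\le1/4$, comparison with an integral gives the result.
\end{proof}

\subsection*{Proof of Proposition \ref{p:joint}}

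Let $q=0$ and $\mu_j=E(\lambda_j^2)$. We have $E\{p_j(1-p_j)\}=v_j-v_j^2\mu_{j-1}$. By (\ref{eq:pq}) and Lemma \ref{l:lam}(c), for $j\le k$,
\[
E\{\ind(T\ge j)\,p_j(1-p_j)\}=v_j(1-v_j\mu_{j-1}-\delta_j),\qquad0\le\delta_j\le4e^{-d_k/24}.
\]
The left side equals $d_j^2(\mu_j-\mu_{j-1})$. Since $d_{j-1}=d_j+v_j$, the numbers $\gamma_j=1/d_j-\mu_j$ satisfy
\[
\gamma_0=\frac1d,\qquad\gamma_j=\Big(1-\frac{v_j^2}{d_j^2}\Big)\gamma_{j-1}+\frac{v_j\delta_j}{d_j^2}.
\]
As $d_k\ge1$, we have $\sum_{j\le k}v_j/d_j^2\le\frac54\sum_{j\le k}v_j/(d_jd_{j-1})\le5/(4d_k)$. Hence
\begin{equation} \label{eq:gam}
|\gamma_{k-1}-1/d|\le C\{(d\,d_k)^{-1}+e^{-d_k/24}\}.
\end{equation}

On $\{T\ge k\}$ we have $E(I_l-\pi_l\mid\cF_k)=-v_l\lambda_k$, and so
\[
E\{(I_k-\pi_k)(I_l-\pi_l)\mid\cF_{k-1}\}=v_kv_l\lambda_{k-1}^2-v_l\,p_k(1-p_k)/d_k .
\]
On $\{T<k\}$, the expectation of the same product given $\cF_T$ is $v_kv_l\lambda_{k-1}^2+Cov(I_k,I_l\mid\cF_T)$. By Lemma \ref{l:chr}, this covariance is at most $p_kp_l\le4\pi_k\pi_l$ in absolute value. Taking expectations,
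\[
\pi_{kl}-\pi_k\pi_l=-v_kv_l\,\frac{d_{k-1}\gamma_{k-1}-\delta_k}{d_k}+r_{kl},\qquad|r_{kl}|\le8\pi_k\pi_l\,e^{-d_k/24}.
\]
The result follows from (\ref{eq:gam}) and $d_{k-1}/d_k=1+v_k/d_k$.

\section{Proof of Proposition \ref{p:var}} \label{a:var}

Equation (\ref{eq:W}) at $t=T$ gives $\hat t_{y\pi}-t_y=M_0+Z$, where for $0\le m<N$
\begin{equation} \label{eq:MZ}
M_m=\sum_{m<t<N}\ind(T\ge t)\,\rho_t(I_t-p_t),\qquad Z=\sum_{k>T}\cy_k(I_k-p_k).
\end{equation}
The variable $M_0$ is $\cF_T$-measurable and $E(Z\mid\cF_T)=0$, so $V(\hat t_{y\pi})=E(M_0^2)+E(Z^2)$. The terms of $M_m$ are martingale differences, and they vanish unless $h_t\le1$. By (\ref{eq:pq}) and (\ref{eq:rec}),
\begin{equation} \label{eq:M}
E(M_m^2)\le\sum_{m<t<N,\ h_t\le1}v_t\rho_t^2\le\frac54\,\sigma_m^2 .
\end{equation}
By Lemma \ref{l:chr} and (\ref{eq:pq}), for any $c$,
\begin{equation} \label{eq:Z}
E(Z^2)\le2\sum_{k\in U}v_k\min\{1,2Pr(T<k)\}\,(\cy_k-c)^2 .
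\end{equation}
Hence $V(\hat t_{y\pi})\le\frac54\sigma^2+2\sigma_H^2$, which proves (\ref{eq:var1}).

Since $\sigma^2=\sum_kv_ke_k^2+\tau\|\beta^x\|^2$, we have
\begin{equation} \label{eq:cen}
(\cy_k-\beta^0)^2=(e_k+\cx_k^\top\beta^x)^2\le2e_k^2+2\sigma^2/\tau .
\end{equation}
Under (SD2), taking $c=\beta^0$ in (\ref{eq:Z}) and using Lemma \ref{l:lam}(d) gives $E(Z^2)\le4\sigma^2+C\sigma^2/\tau$. Thus $V(\hat t_{y\pi})\le C\sigma^2$. If $y$ is one of the balancing variables, taking for $b$ the corresponding coordinate vector in (\ref{eq:sig}) shows that $\sigma^2\le\tau$. This gives the last claim.

\section{Proof of Proposition \ref{p:clt}} \label{a:clt}

By (VA1) and (SD1), there is a sequence $\varepsilon\to0$ such that $\ell(\varepsilon)\to0$ and $\varepsilon^2\ge\eta_0$. We may suppose that $\varepsilon<1$, so that $d\ge1/\varepsilon$. Let $m$ be the last index with $d_m\ge1/\varepsilon$. Then $d_m\le2/\varepsilon$ and $\eta_m\le2\varepsilon$. By Lemma \ref{l:lam}(c), $Pr(T<m)\to0$.

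\subsection*{The end of the list}

By (\ref{eq:cen}) and $1/\tau\le\varepsilon^2$,
\begin{equation} \label{eq:tail}
\sigma_m^2\le\sum_{k>m}v_k(\cy_k-\beta^0)^2\le2\sigma^2\{d_m\varepsilon^2+\ell(\varepsilon)+d_m/\tau\}=o(\sigma^2).
\end{equation}
Hence $E(M_m^2)=o(\sigma^2)$ by (\ref{eq:M}). Lemma \ref{l:chr}, (\ref{eq:pq}) and (\ref{eq:tail}) give $E\{Z^2\ind(T\ge m)\}=o(\sigma^2)$, so $Z/\sigma\to0$ in probability. Under (SD2), equations (\ref{eq:Z}), (\ref{eq:cen}) and Lemma \ref{l:lam}(d) give the stronger statement
\begin{equation} \label{eq:Z2}
E(Z^2)\le2\sum_{k>m}v_k(\cy_k-\beta^0)^2+8Pr(T<m)\,\sigma^2+C\sigma^2/\tau=o(\sigma^2).
\end{equation}

\subsection*{The main term}

As in H\'ajek (1964), we compare with Poisson sampling. Let $I_t^*=\ind(\xi_t<\pi_t)$ and $L=\sum_{t\le m}\rho_t(I_t^*-\pi_t)$. This is a sum of independent variables. By (\ref{eq:rec}), (\ref{eq:tail}) and $h_t\le\eta_m$,
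\[
V(L)=\sum_{t\le m}v_t\rho_t^2=\sigma^2\{1+o(1)\}.
\]
The variables $\Delta_t=\ind(T\ge t)(I_t-p_t)-(I_t^*-\pi_t)$ are martingale differences. Their conditional variance is at most $|p_t-\pi_t|=v_t|a_t^\top\lambda_{t-1}|$ if $T\ge t$, and is $v_t$ otherwise. By Lemma \ref{l:lam}(a) and (b), for $t\le m$,
\[
E(\Delta_t^2)\le v_t\{\sqrt{3\varepsilon}+Pr(T<m)\}.
\]
Hence $M_0-M_m-L=\sum_{t\le m}\rho_t\Delta_t$ has second moment $o(\sigma^2)$.

By (\ref{eq:Q}), $(\beta-\beta_t)^\top H_t(\beta-\beta_t)\le Q_t(\beta)\le\sigma^2$. So for $t\le m$,
\[
|\rho_t-e_t|=|a_t^\top(\beta-\beta_t)|\le\sigma\sqrt{h_t}\le\sigma\sqrt{2\varepsilon}.
\]
Fix $\alpha>0$. Once $\sqrt{2\varepsilon}\le\alpha/2$, the inequality $|\rho_t|>\alpha\sigma$ implies $|e_t|\ge|\rho_t|/2$. Therefore
\[
\sigma^{-2}\sum_{t\le m}v_t\rho_t^2\,\ind(|\rho_t|>\alpha\sigma)\le4\ell(\alpha/2)\to0 .
\]
By the Lindeberg theorem, $L/\sigma$ is asymptotically standard normal. So is $(\hat t_{y\pi}-t_y)/\sigma$, by (\ref{eq:MZ}). Under (SD2), equation (\ref{eq:Z2}) shows that $E(\hat t_{y\pi}-t_y-L)^2=o(\sigma^2)$, and so $V(\hat t_{y\pi})/\sigma^2\to1$.

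\subsection*{The variance estimator}

Let $\hat Q(b)$ be the criterion minimized in $\hat\sigma^2$. Put
\[
z_k=\begin{pmatrix}e_k/\sigma\\H_0^{-1/2}a_k\end{pmatrix},\qquad\Gamma=\sum_{k\in U}(I_k-\pi_k)(1-\pi_k)z_kz_k^\top .
\]
For $b=\beta-\sigma H_0^{-1/2}u$ and $\tilde u=(1,u^\top)^\top$, we have $Q_0(b)=\sigma^2\|\tilde u\|^2$ and $\hat Q(b)-Q_0(b)=\sigma^2\tilde u^\top\Gamma\tilde u$. With the Frobenius norm, it follows that $|\hat Q-Q_0|\le\|\Gamma\|Q_0$ everywhere. Hence $|\hat\sigma^2/\sigma^2-1|\le\|\Gamma\|$.

We have $\sum_kv_k\|z_k\|^2\le q+2$, and $\|z_k\|^2\le e_k^2/\sigma^2+\varepsilon^2$ by Lemma \ref{l:lam}(a). Write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the sum over the units with $|e_k|\le\varepsilon\sigma$. Applying (\ref{eq:var1}) to each entry of $\Gamma_1$, and using $E|I_k-\pi_k|=2v_k$ for $\Gamma_2$, we obtain
\[
E\|\Gamma_1\|^2\le\frac{13}4\sum_{|e_k|\le\varepsilon\sigma}v_k\|z_k\|^4\le\frac{13}2(q+2)\varepsilon^2,\qquad E\|\Gamma_2\|\le4\ell(\varepsilon).
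\]
Thus $\hat\sigma^2/\sigma^2\to1$ in probability, and Slutsky's lemma ends the proof.

\section{Proof of Proposition \ref{p:ent}} \label{a:ent}

Let $P_0$ be Poisson sampling with probabilities $\pi_k$, and let $K(P)=\sum_sP(s)\ln\{P(s)/P_0(s)\}\ge0$. If $P$ has inclusion probabilities $\pi_k$, then $K(P)=\cE(P_0)-\cE(P)$. We therefore need to bound $K(P_{SC})-K(P)$. Put
\[
\Lambda=\det(H_0)/\tau^q,\qquad\Theta=1+\ln\{1/(1-\pi_{\max})\}.
\]
Hadamard's inequality gives $\Lambda\le d(1+d/\tau)^q\le(1+d)^{q+1}$. Here and in Appendix \ref{a:log}, we write $\varpi$ for the number $3.14\ldots$

\subsection*{Upper bound for $K(P_{SC})$}

The time $T$ and the numbers $p_k$ are functions of the sample. By Lemma \ref{l:chr},
\[
P_{SC}(S)\le\prod_{k\le T}p_k^{I_k}(1-p_k)^{1-I_k}\prod_{k>T}p_k^{I_k}.
\]
Let $\mathrm{kl}(p,\pi)=p\ln(p/\pi)+(1-p)\ln\{(1-p)/(1-\pi)\}$. Conditioning as in Appendix \ref{a:exact}, we get
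\begin{equation} \label{eq:K}
K(P_{SC})\le\sum_{k\in U}E\{\mathrm{kl}(p_k,\pi_k)\}+\sum_{k\in U}E\Big\{\ind(T<k)(1-p_k)\ln\frac1{1-p_k}\Big\}.
\end{equation}
For $0<p<1$ we have $-\ln(1-p)\le p\{1-\ln(1-p)\}$. By (\ref{eq:range}), (\ref{eq:pq}) and Lemma \ref{l:lam}(d), the second sum is at most $4\Theta\sum_kv_kPr(T<k)\le C\Theta$.

Let $\phi(z)=(1+z)\ln(1+z)-z$. Its power series shows that $\phi(z)\le(z^2+|z|^3)/2$ for $|z|\le1$. With $u_k=a_k^\top\lambda_{k-1}\in[-1,1]$,
\[
\mathrm{kl}(p_k,\pi_k)=\pi_k\phi\{-(1-\pi_k)u_k\}+(1-\pi_k)\phi(\pi_ku_k)\le\tfrac12v_k(u_k^2+|u_k|^3)\le v_k .
\]
If $d<1$, this gives $K(P_{SC})\le C\Theta$, and the proposition follows from $K(P)\ge0$. Suppose now that $d\ge1$, and let $m$ be the last index with $d_m\ge1$. The units after $m$ contribute at most $d_m\le5/4$ to the first sum. With $g_t=a_t^\top H_{t-1}^{-1}a_t$, Lemma \ref{l:lam}(b) gives
\begin{equation} \label{eq:three}
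\sum_{t\le m}E\{\mathrm{kl}(p_t,\pi_t)\}\le\frac12\sum_{t\le m}v_tg_t+C\sum_{t\le m}v_tg_t^{3/2}+\frac18\sum_{t\le m}v_tg_t\eta_t .
\end{equation}
We bound the three sums in turn.

First, $\det H_t=(1-v_tg_t)\det H_{t-1}$. Taking the Schur complement of the first entry shows that $\det H_m\ge d_m\tau^q\ge\tau^q$. Hence $\sum_{t\le m}v_tg_t\le\ln(\det H_0/\det H_m)\le\ln\Lambda$.

Second, the function $H\mapsto\mathrm{tr}(H^{-1/2})$ is convex on positive definite matrices. Combining this with Jensen's inequality in an eigenbasis of $H_{t-1}$,
\[
\mathrm{tr}(H_t^{-1/2})-\mathrm{tr}(H_{t-1}^{-1/2})\ge\frac{v_t}2\,a_t^\top H_{t-1}^{-3/2}a_t\ge\frac{v_t\,g_t^{3/2}}{2\|a_t\|}.
\]
We have $\|a_t\|\le\sqrt2$. By Lemma \ref{l:lam}(a), the eigenvalues of $H_m^{-1}$ are at most $\eta_m\le2$. Hence $\sum_{t\le m}v_tg_t^{3/2}\le4(q+1)$.

Third, $g_t\eta_t\le g_t^{3/2}+d_t^{-3}+4g_t/\tau$. We have $\sum_{t\le m}v_td_t^{-3}\le(5/4)^3\int_1^\infty s^{-3}ds\le1$, and $(\ln\Lambda)/\tau\le C$ by (SD2). So the last sum in (\ref{eq:three}) is at most $C$. Altogether,
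\begin{equation} \label{eq:up}
K(P_{SC})\le\tfrac12\ln\Lambda+C\Theta .
\end{equation}

\subsection*{Lower bound for $K(P)$}

Let $D=\hat t_{x\pi}-t_x=\sum_k\cx_k(I_k-\pi_k)$. Since $P$ has size $n$, Jensen's inequality gives
\begin{equation} \label{eq:gibbs}
K(P)+\frac{E_P\|D\|^2}{2\tau}\ge-\ln\Omega,\qquad\Omega=E_{P_0}\big\{\ind(n_N=n)\,e^{-\|D\|^2/(2\tau)}\big\}.
\end{equation}
Let $b$ be a random vector, with $b^0$ uniform on $[-\varpi,\varpi]$ and $b^x$ an independent centered normal vector whose coordinates are independent with variance $1/\tau$. By Fourier inversion,
\[
\Omega=E_b\prod_{k\in U}E_{P_0}\,e^{\mathrm i\,a_k^\top b\,(I_k-\pi_k)}\le E_b\exp\Big[-\sum_{k\in U}v_k\{1-\cos(a_k^\top b)\}\Big].
\]
If $\|b^x\|\le1$, then $|a_k^\top b|\le\varpi+1$, and $1-\cos\theta\ge\theta^2/12$ on this range. This event therefore contributes at most
\[
C\tau^{q/2}\int_{\mathbb R^{1+q}}\exp(-b^\top H_0b/12)\,db\le C\Lambda^{-1/2}.
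\]
For $q\ge1$, the complementary event has probability at most $2qe^{-\tau/(2q)}$. By (SD2), this is at most $2q(2+d)^{-(q+1)}\le2q\Lambda^{-1/2}$. Hence $-\ln\Omega\ge\frac12\ln\Lambda-C$. The result follows from (\ref{eq:up}) and (\ref{eq:gibbs}).

\section{Proof of Proposition \ref{p:log}} \label{a:log}

Let $\varepsilon=1/2000$, and let $M$ be a large fixed integer. The list consists of $J$ consecutive blocks, and block $j$ contains $M^{J-j+1}$ pairs of units. In a block of the first type every pair has probabilities $(1/2,1/2)$. In a block of the second type every pair has probabilities $(1/4,3/4)$. The values of $N$ and $n=N/2$ do not depend on the types, and $2M^J\le N\le4M^J$.

Let $X_j$ be the sum of $I_k-\pi_k$ over block $j$. Under Poisson sampling, $X_j$ is a sum of independent symmetric variables in $\{-1,0,1\}$, whose variance $\nu$ is $1/2$ or $3/8$ according to the type. Its probability function $f_j$ is symmetric and unimodal, with variance $s_j^2=\nu M^{J-j+1}$. If $M$ is large enough, then for all $j$ and all integers $x$,
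\begin{equation} \label{eq:llt}
-\ln f_j(x)\ge\tfrac12\ln(2\varpi s_j^2)+(1-\varepsilon)\frac{x^2}{2s_j^2}-\varepsilon .
\end{equation}
To see this, note that $1+\nu(\cosh z-1)\le e^{\nu z^2/2}$ for $\nu\ge1/3$, by comparing power series. For $|x|\ge s_j$, unimodality and Chernoff's bound give
\[
s_jf_j(x)\le P_0(X_j\ge|x|-s_j)\le\exp\{-(|x|/s_j-1)^2/2\}.
\]
This proves (\ref{eq:llt}) for $|x|\ge As_j$, where $A$ depends on $\varepsilon$ only. For $|x|<As_j$, (\ref{eq:llt}) follows from the local limit theorem. We also take $M$ so large that $s_j^2\le\varepsilon^2s_{j-1}^2$ and $1/(12s_j^2)\le\varepsilon$.

Under the design $P$ of the procedure, let $D_j=X_1+\cdots+X_j$ and $\omega_j=E(D_j^2)$. We have $D_0=D_J=0$. Adding an independent uniform variable to $D_j$ and comparing with a normal law shows that the entropy of $D_j$ is at most $\frac12\ln\{2\varpi e(\omega_j+1/12)\}$. Passing from $S$ to $(X_1,\ldots,X_J)$ can only decrease the divergence, so
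\[
K(P)\ge\sum_{j=1}^JE\{-\ln f_j(X_j)\}-\frac12\sum_{j=1}^{J-1}\ln\{2\varpi e(\omega_j+1/12)\}.
\]
From $X_j^2\ge(1-\varepsilon)D_{j-1}^2-D_j^2/\varepsilon$ we get $\sum_jE(X_j^2)/s_j^2\ge(1-2\varepsilon)\sum_{j\ge2}\omega_{j-1}/s_j^2$. Put
\[
r_j=(1-3\varepsilon)\,\frac{\omega_{j-1}+1/12}{s_j^2},\qquad\psi(r)=r-1-\ln r .
\]
Using (\ref{eq:llt}) and $\ln(1-3\varepsilon)\ge-4\varepsilon$, we obtain
\[
K(P)\ge\ln s_1+\frac12\sum_{j=2}^J\psi(r_j)-4J\varepsilon .
\]

Now draw the types independently and uniformly. The procedure is real-time, so $\omega_{j-1}$ depends only on the types of the first $j-1$ blocks. Given these, $r_j$ takes two equally likely values in the ratio $4/3$. Its mean value under $\psi$ is therefore at least
\[
\min_{r>0}\tfrac12\{\psi(r)+\psi(4r/3)\}=\tfrac12\ln(49/48)>1/100 .
\]
Since $s_1^2\ge3N/32$, some choice of types gives $K(P)\ge\frac12\ln N+3J/1000-C$. For this choice, (\ref{eq:up}) with $\Lambda=d\le N$ yields
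\[
\cE(P^*)-\cE(P)\ge K(P)-K(P_{SC})\ge3J/1000-C .
\]
As $J\ge\ln(N/4)/\ln M$, the result holds for all large $J$.

\end{document}
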